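\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\av}[1]{\big\langle #1\big\rangle}
\newcommand{\hY}{\widehat Y}
\newcommand{\hk}{\hat k}
\newcommand{\tU}{\widetilde U}
\newcommand{\eps}{\varepsilon}
\newcommand{\osc}{\operatorname{osc}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{\textbf{Exact and efficient inference on the instantaneous volatility without a volatility model}}
\author{Claude}
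\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A log-price $dX_t=a_tdt+\sigma_tdW_t$ is observed at $n$ equidistant times, and $\sigma$ is a positive semimartingale of unknown type. We construct confidence intervals for $\sigma_t$ which are valid, on average over time, for every such $\sigma$. We then show that a posterior law for $\sigma_t$ can be learned from the price path alone. Under a mild condition on the leverage, its intervals have asymptotically exact coverage. Their length adapts to the local behavior of $\sigma$, from $n^{-1/4}$ down to $n^{-1/3}$, with no logarithmic loss. For a pure-jump volatility driven by a locally stable L\'evy process of index in $(1,2)$, the learned law merges with the true conditional law of $\sigma_t$ given the data. In that case, knowing the model brings no first-order gain.
\end{abstract}

\noindent\textit{AMS Classification (2020)}: Primary 62G15, 62M20; Secondary 60G48, 62C12, 91B70.

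\section{Introduction}

Pricing and risk management require the current value of the volatility and a reliable measure of its uncertainty. Yet there is no agreement on how the volatility moves. It is a diffusion in the Heston model and a jump process of finite variation in the model of Barndorff-Nielsen and Shephard, while VIX data point to a pure-jump process of infinite variation \cite{TT}. All these cases fit the model
\begin{equation}\label{model}
X_t=X_0+\int_0^ta_s\,ds+\int_0^t\sigma_s\,dW_s,\qquad 0\le t\le1,
\end{equation}
where $\sigma$ is a positive semimartingale and $X$ is observed at the times $i/n$.

Alvarez, Panloup, Pontier and Savy \cite{APPS} proved central limit theorems for window estimators of $\sigma_t$, and found that the rate depends on the type of $\sigma$. It is $n^{1/4}$ when $\sigma$ has a Brownian component. It is $n^{1/(2+q)}$ when there is none and the jumps have finite $q$-variation, $1\le q\le2$. Their confidence intervals need a window over which the movements of $\sigma$ are negligible, so the faster rates are available only to someone who knows $q$. At the rate $n^{1/4}$, much is now known about optimal kernels, bandwidths and robustness to price jumps (see \cite{FN,Kr,JP,FL} and the recent \cite{BFZ}). Inference with a fixed number of returns \cite{BLL} does not depend on the type of $\sigma$, but its intervals do not shrink. We know of no earlier interval which is valid for all semimartingale volatilities and also attains the faster rates.

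Our aim is to remove the need to know the volatility model. We prove three results.
\begin{itemize}
\item The expected shortfall of the differences between adjacent window estimates gives a valid half-width for \emph{every} semimartingale volatility (Theorem~\ref{th1}).
\item A full posterior law for $\sigma_t$ can be learned from one path. It is exactly calibrated, and its intervals have length $n^{-1/(2+q)}$ for all $q\in[1,2]$ at once (Theorem~\ref{th2}). No scaling limit of $\sigma$ is assumed, so the estimation error need not converge in law.
\item For pure-jump volatility of stable type, the learned law merges with the exact posterior of the true model (Theorem~\ref{th3}). Thus it attains the best constant as well as the best rate.
\end{itemize}

Coverage is measured by the proportion of covered times in a block, which may shrink to a point. This notion goes back to Wahba \cite{Wa}. Some averaging is necessary, because Low's argument \cite{Low} rules out uniformly valid adaptive intervals at a fixed time. We nevertheless obtain exact coverage at a fixed time in each stationary model covered by Theorem~\ref{th2}.

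In curve estimation, adaptive bands are obtained from self-similarity assumptions \cite{GN,Bull} or, with control of the non-covered set, over a range of Lipschitz classes \cite{CLM}. Conservative average coverage for normal means is studied in \cite{AKP}. Here the semimartingale property takes the place of self-similarity. If the estimates on adjacent windows are close on average, then $\sigma$ cannot oscillate inside many windows (Lemma~\ref{Losc}). This is a quantitative relative of the Meyer--Zheng criterion \cite{MZ}.

Several other ideas are borrowed. Unbiased proxies are standard in the evaluation of volatility forecasts \cite{Pat}, and differences of adjacent estimates are used in \cite{MyZ} to estimate asymptotic variances. Learning a prior from the data is due to Robbins \cite{Rob}, and its sliding-window form is the principle of universal denoising \cite{DUDE,SW}. The unknown level is treated as in Pitman's equivariant estimation.

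Section~\ref{sec2} contains the assumptions, the procedures and the theorems, which are proved in Section~\ref{sec3}. Section~\ref{sec4} deals with a fixed time. Routine estimates are collected in the Appendix.

\section{Setting and Main Results}\label{sec2}

In \eqref{model}, $W$ is a Brownian motion for a filtration $(\mathcal F_t)$ satisfying the usual conditions, and $a$, $\sigma$ are adapted and c\`adl\`ag. We work with
$$Y_t=\log\sigma_t^2,\qquad y_s=Y_{s/n}\quad(0\le s\le n),\qquad \Delta_jX=X_{j/n}-X_{(j-1)/n}.$$
Intervals for $Y_t$ give intervals for $\sigma_t$ through the map $y\mapsto e^{y/2}$. The assumptions involve a constant $B$, which the procedures do not use.
\begin{itemize}
\item[$\mathbf{(H)}$:] $|a|\le B$, $|Y|\le B$, and $Y=Y_0+\mathcal M+\mathcal A$, where $\mathcal M$ is a martingale, $\mathcal A$ is adapted with finite variation, and $\E[\mathcal M]_1+\E(\int_0^1|d\mathcal A|)^2\le B$.
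\item[$\mathbf{(H_q)}$:] $\mathbf{(H)}$ holds, and $\E|\int_s^th\,dY|\le B(t-s)^{1/q}$ for all $s<t$ and all predictable $h$ with $|h|\le1$. Here $q\in[1,2]$.
\item[$\mathbf{(E)}$:] There is a $\sigma$-field $\cG$, independent of $W$, such that for each $\Delta\in(0,1)$ some process $Y^\Delta$, measurable with respect to $\cG\vee\sigma(W_{j\Delta}:j\Delta\le1)$, satisfies $\sup_t\E|Y_t-Y^\Delta_t|\le B\sqrt\Delta$.
\end{itemize}
A model satisfies assumptions \emph{locally} if, outside an event of arbitrarily small probability, $(X,Y)$ coincides with a pair satisfying them for some $B$. The asymptotic conclusions below extend at once to such models, without the uniformity. The following facts are checked in the Appendix.
\begin{itemize}
\item[(a)] Every semimartingale $\sigma$ with $\inf_{t\le1}\sigma_t>0$ a.s.\ satisfies $\mathbf{(H)}$ locally. If $(a,\sigma)$ is independent of $W$, then $\mathbf{(H)}$ and $\mathbf{(E)}$ hold locally.
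\item[(b)] If such a $\sigma$ is an It\^o semimartingale with locally bounded characteristics, $\mathbf{(H_2)}$ holds locally. If it has no Brownian component and its jump compensator $F_t(dy)dt$ has $\int(1\wedge|y|^q)F_t(dy)$ locally bounded, $\mathbf{(H_q)}$ holds locally. These are the classes of \cite{APPS}.
\item[(c)] Let $\sigma$ be a positive $C^2$ function of a non-exploding solution of an SDE, in any dimension, with locally Lipschitz coefficients, driven by $W$ and by a L\'evy process independent of $W$. Then $\mathbf{(H_2)}$ and $\mathbf{(E)}$ hold locally. So $\mathbf{(E)}$ allows the usual leverage effect.
\end{itemize}

Let $L=L_n\to\infty$ be a power of $2$ with $L\le\log\log n$. Let $I=I_n$ be a block of $N\ge n/L$ consecutive integers in $[n^{3/4},n-n^{3/4}]$, and write
$$\av{u_i}=\frac1N\sum_{i\in I}u_i .$$
The window estimator and its differences are
$$\hY(i,k)=\log\Big(\frac1n\vee\frac nk\sum_{j=i+1}^{i+k}(\Delta_jX)^2\Big),\qquad D_i(k)=\hY(i,k)-\hY(i-k,k).$$
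Let $\cK$ be the set of powers of $2$ in $[n^{1/3},n^{2/3}]$. Call $k\in\cK$ \emph{admissible} if
$$\sqrt k\,\av{|D_i(k)|}\le3 .$$
Let $\hk$ be the largest admissible $k$, or $\min\cK$ if there is none. Finally, set
$$w(k,\alpha)=\min_{x\in\{0,\frac1L,\frac2L,\dots,L\}}\Big\{\frac x{\sqrt k}+\frac1\alpha\av{(|D_i(k)|-x/\sqrt k)_+}\Big\}+\frac{L^4n^{-1/3}}\alpha .$$
Up to the restriction of $x$ to a grid, the minimum is the mean of the largest $\alpha N$ values of $|D_i(k)|$; see \cite{RU}.

\begin{theorem}\label{th1}
Assume $\mathbf{(H)}$. With probability at least $1-C/L$, where $C$ depends only on $B$,
$$\av{\1\{|y_i-\hY(i-k,k)|\le w(k,\alpha)\}}\ge1-\alpha\qquad\text{for all }k\in\cK,\ \alpha\in(0,1).$$
Under $\mathbf{(H_q)}$, $w(\hk,\alpha)=O_\PP(n^{-1/(2+q)}+L^4n^{-1/3})$.
\end{theorem}

These intervals are conservative. To obtain exact ones, we estimate the distribution of the local shape of $Y$. Put $m=L^6$, $d=2mL$ and, for $k\in\cK$,
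$$p=k/m,\qquad U_i=\big(\sqrt k\,\hY(i+jp,p)\big)_{|j|\le mL}\in\R^{d+1}.$$
The noise in the coordinates of $U_i$ is approximately i.i.d.\ $\cN(0,2m)$. Let $\phi$ be the density of this law. For $u\in\R^{d+1}$, write $u^\circ=(u_j-u_0)_{j\ne0}\in\R^d$. For a probability $G$ on $\R^d$, set
$$\Lambda_G(u,x)=\phi(u_0-x)\int\prod_{j\ne0}\phi(u_j-x-z_j)\,G(dz),$$
$$P_G(u)=\int_\R\Lambda_G(u,x)\,dx,\qquad \pi_G(x|u)=\frac{\Lambda_G(u,x)}{P_G(u)} .$$
Thus $\pi_G$ is the posterior density of the level $x$, when $x$ has a flat prior and the shape has law $G$. We fit $G$ by minimum distance, using
$$Q(G)=\int\Big|\av{e^{\mathrm i\omega\cdot U_i^\circ}}-\Gamma(\omega)\int e^{\mathrm i\omega\cdot z}G(dz)\Big|^2\mu(d\omega),\qquad \Gamma(\omega)=e^{-m(|\omega|^2+(\sum_j\omega_j)^2)},$$
where $\mu=\cN(0,\frac1{2m})^{\otimes d}$. Enumerate the finitely supported laws with rational atoms and weights, and let $\widehat G$ be the first one with $Q(\widehat G)\le\inf Q+1/n$.

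Now take $k=\hk$. The \emph{learned law} $\Pi_i$ is the image of $\pi_{\widehat G}(x|U_i)dx$ under $x\mapsto x/\sqrt{k}$. Let $F_i$ be its distribution function, and
$$C_i(\alpha)=\big[F_i^{-1}(\alpha/2),\,F_i^{-1}(1-\alpha/2)\big].$$

\begin{theorem}\label{th2}
Assume $\mathbf{(H)}$ and $\mathbf{(E)}$.

\noindent(i) For each $\alpha\in(0,1)$,
$$\av{\1\{y_i\in C_i(\alpha)\}}\xrightarrow{\ \PP\ }1-\alpha .$$
More generally, for $s\in[0,1]$ and any $1$-Lipschitz functions $\chi_n:\R^d\to[0,1]$,
\begin{equation}\label{calib}
\av{\chi_n(U_i^\circ)\big(\1\{F_i(y_i)\le s\}-s\big)}\xrightarrow{\ \PP\ }0 .
\end{equation}
(ii) If $\mathbf{(H_q)}$ also holds for some $q\in[1,2]$, then
$$\lim_{K\to\infty}\limsup_{n\to\infty}\E\av{\1\{|C_i(\alpha)|>Kn^{-1/(2+q)}\}}=0 .$$
Both statements are uniform over the models with a given $B$.
\end{theorem}

By \eqref{calib}, coverage remains exact at times selected by a local pattern of the data, such as a sharp rise of the estimates.

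The last theorem concerns the following pure-jump models.
\begin{itemize}
\item[$\mathbf{(J_\beta)}$:] $Y=\psi(V)$ and $a=\mathsf a(V)$, where $dV_t=b(V_t)dt+\kappa(V_{t-})dZ_t$, and $V_0$, $Z$, $W$ are independent. The process $V$ and its left limits stay in an open interval. On it, $b$ and $\kappa$ are locally Lipschitz, $\psi$ is $C^2$, $\mathsf a$ is continuous, and $\psi'\kappa$ does not vanish. The L\'evy process $Z$ has no Gaussian part. Near $0$ its L\'evy measure has a density $\nu$ with $|z|^{1+\beta}\nu(z)\to c_\pm$ as $z\to0\pm$, where $c_+>0$, $c_-\ge0$ and $1<\beta<2$.
\end{itemize}
Let $\Pi_i^*$ be the conditional law of $y_i$ given $\Delta_1X,\dots,\Delta_nX$. Computing it requires all the ingredients of the model.

\begin{theorem}\label{th3}
Assume $\mathbf{(J_\beta)}$, let $I_n/n$ shrink to a point $t_0\in(0,1)$, and put $\delta_n=n^{-1/(2+\beta)}$. Then
$$\E\Big\langle\sup_f\Big|\int f(x/\delta_n)\,(\Pi_i-\Pi_i^*)(dx)\Big|\Big\rangle\longrightarrow0,$$
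where $f$ ranges over the $1$-Lipschitz functions bounded by $1$. Moreover, no estimators $T_i$, even ones that use the model, satisfy $\E\av{1\wedge(|T_i-y_i|/\delta_n)}\to0$.
\end{theorem}

Hence, for every bounded Lipschitz loss of the normalized error, the Bayes decision computed from $\Pi_i$ has average risk within $o(1)$ of the smallest possible one.

\begin{remark}
As in \cite{APPS}, the price has no jumps and is observed without noise. Efficiency is claimed only under $\mathbf{(J_\beta)}$. The choice of $m$ and $d$ serves the proofs, and we make no claim about finite-sample performance.
\end{remark}

\section{Proofs}\label{sec3}

Throughout, $n$ is large and $\mathbf{(H)}$ holds. Until Section~\ref{sec36}, constants $C$ depend only on $B$. We write $R_k$ for a nonnegative random variable, which may change from line to line, such that
$$\E R_k\le Ce_k,\qquad e_k=\frac kN+\frac1k+\frac1{\sqrt N}.$$
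Since $\cK$ is a geometric sequence,
\begin{equation}\label{sums}
\sum_{k\in\cK}e_k\le CLn^{-1/3},\qquad\sum_{k\in\cK}\sqrt k\,e_k\le CL .
\end{equation}
We handle the random window $\hk$ by proving bounds for deterministic $k$ and summing them over $\cK$. A property holds \emph{for most $i$} if the proportion of $i\in I$ at which it fails tends to $0$ in probability.

\subsection{Decomposition of the error}

For an integer $p\in[n^{1/4},n^{2/3}]$, set
$$\ell(i,p)=\log\Big(\frac1p\int_0^pe^{y_{i+u}}du\Big),\qquad v(i,p)=\frac1p\int_0^p(y_{i+u}-y_i)^2du,$$
$$\xi_j=n\Big(\int_{(j-1)/n}^{j/n}\sigma_s\,dW_s\Big)^2-n\int_{(j-1)/n}^{j/n}\sigma_s^2\,ds,\qquad\bar\xi(i,p)=\frac1p\sum_{j=i+1}^{i+p}\xi_j .$$
The $\xi_j$ are martingale differences with bounded moments. The next lemma is proved in the Appendix.

\begin{lemma}\label{Lexp}
We have
\begin{gather}
\E\big|\hY(i,p)-\ell(i,p)-e^{-y_i}\bar\xi(i,p)\big|\le C\big(p^{-1}+n^{-1/2}+(\E v(i,p)/p)^{1/2}\big),\label{e1}\\
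\E\Big|e^{-y_i}\bar\xi(i,p)-\frac1p\sum_{j=i+1}^{i+p}\big(n(\Delta_jW)^2-1\big)\Big|^2\le\frac Cp\,(\E v(i,p))^{1/2},\label{e2}\\
\Big|\ell(i,p)-\frac1p\int_0^py_{i+u}\,du\Big|\le Cv(i,p),\qquad|\ell(i,p)-y_i|\le\frac Cp\int_0^p|y_{i+u}-y_i|\,du.\label{e3}
\end{gather}
\end{lemma}

A point belongs to at most $1+|u-u'|$ of the intervals with endpoints $i+u$ and $i+u'$. Therefore $\mathbf{(H)}$ gives
\begin{equation}\label{qv}
\E\av{(y_{i+u}-y_{i+u'})^2}\le C(1+|u-u'|)/N,\qquad \E\av{v(i+j,p)}\le Cp/N,
\end{equation}
whenever the indices stay in $[0,n]$. If the $h^i$ are predictable, bounded by $1$ and supported in $(i,i+2k]$, then $|\sum_ih^i|\le2k$, so that
\begin{equation}\label{si}
\E\Big|\Big\langle\int h^i\,dy\Big\rangle\Big|\le Ck/N .
\end{equation}

\subsection{Preliminary Lemmas}

The first lemma shows that the unobserved errors are dominated in convex order by the observed differences.

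\begin{lemma}\label{Lconv}
Let $k\in\cK$, and let $f$ be convex and $1$-Lipschitz. Then
\begin{align}
\av{f(y_i-\hY(i-k,k))}&\le\av{f(D_i(k))}+R_k,\label{c1}\\
\av{|y_{i+u}-\hY(i-k,k)|}&\le2\av{|D_i(k)|}+R_k&&(0\le u\le k),\label{c2}\\
\av{|y_{i+u}-y_i|}&\le C(1+|u|/k)^2\big(\av{|D_i(k)|}+R_k\big)&&(|u|\le2Lk).\label{c3}
\end{align}
Here $R_k$ may depend on $f$ and $u$, but the bound on its mean does not.
\end{lemma}

\begin{proof}
Let $j\in\{0,k\}$ and $0\le u\le j$. Let $h_i$ be the right derivative of $f$ at $y_{i+u}-\hY(i-k,k)$. It is $\mathcal F_{(i+u)/n}$-measurable and bounded by $1$. By convexity,
$$f\big(y_{i+u}-\hY(i-k,k)\big)\le f\big(\hY(i+j,k)-\hY(i-k,k)\big)-h_i\big(\hY(i+j,k)-y_{i+u}\big).$$
By \eqref{e1}, \eqref{e3} and \eqref{qv}, the average of the last term differs by at most $R_k$ from that of
$$\frac{h_i}k\int_0^k(y_{i+j+s}-y_{i+u})\,ds+h_ie^{-y_{i+j}}\bar\xi(i+j,k).$$
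The first part is a stochastic integral to which \eqref{si} applies. The average of the second part is a martingale transform of at most $N+k$ of the variables $\xi_l$, with coefficients bounded by $C/N$. Its $L^2$ norm is at most $C/\sqrt N$.

Taking $j=u=0$ gives \eqref{c1}. For \eqref{c2}, take $j=k$ and $f=|\cdot|$. Then $\hY(i+k,k)-\hY(i-k,k)=D_i(k)+D_{i+k}(k)$, and shifting $I$ by $k$ costs $R_k$ because $\E|D_i(k)|\le C$.

By \eqref{c2}, $\av{|y_{i+u}-y_{i+u'}|}\le4\av{|D_i(k)|}+R_k$ for $u,u'\in[0,k]$. For a general $u$, cut the segment from $0$ to $u$ at the multiples of $k$. There are at most $1+|u|/k$ pieces, and shifting $I$ to reach one of them costs at most $C(k+|u|)/N$. This proves \eqref{c3}.
\end{proof}

\begin{lemma}\label{Lwin}
With probability tending to $1$, $\hk$ is admissible. Under $\mathbf{(H_q)}$, $\hk^{-1/2}=O_\PP(n^{-1/(2+q)})$.
\end{lemma}

\begin{proof}
Let $D_i^0=\frac nk\big(\sum_{j=i+1}^{i+k}-\sum_{j=i-k+1}^i\big)(\Delta_jW)^2$. These variables have second moment $4/k$ and are independent at distance $2k$. Hence $\PP(\sqrt k\av{|D^0_i|}>5/2)\le Ck/N$. By Lemma~\ref{Lexp} and \eqref{qv}, uniformly in $k\in\cK$,
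$$\sqrt k\,\E\av{|D_i(k)-D_i^0|}\le C\sqrt k\sup_{|u|\le k}\E\av{|y_{i+u}-y_i|}+o(1).$$
By \eqref{qv}, the right side is at most $Ck/\sqrt N+o(1)$, which tends to $0$ for $k=\min\cK$. Under $\mathbf{(H_q)}$ it is at most $C\sqrt k(k/n)^{1/q}+o(1)$. So, for $\epsilon\in(0,1)$, the largest $k\in\cK$ below $\epsilon n^{2/(2+q)}$ is admissible with probability at least $1-C\epsilon-o(1)$.
\end{proof}

The next lemma is the key step. At the selected scale, $Y$ is nearly constant on most cells of length $p=k/m$. Put $\osc_i(k)=\sqrt k\sup_{0\le u\le p}|y_{i+u}-y_i|$.

\begin{lemma}\label{Losc}
We have $\osc_i(\hk)\le1/L$ for most $i$.
\end{lemma}

\begin{proof}
Let $f(x)=x^2/2$ for $|x|\le L^2$, and $f(x)=L^2|x|-L^4/2$ otherwise. Then $0\le f(x)\le L^2|x|$, $|f'|\le L^2$, and
\begin{equation}\label{breg}
f(x')-f(x)-f'(x)(x'-x)\ge\frac1{2L^2}\,\1\{|x|\le L^2-1,\ |x'-x|\ge1/L\}.
\end{equation}
Fix $k$ and put $z_i(u)=\sqrt k\,(y_{i+u}-\hY(i-k,k))$. For $0\le j<m$, consider the stopping time
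$$T_j=\inf\{u>jp:|z_i(u)-z_i(jp)|>1/L\}\wedge(j+1)p .$$
By right-continuity, $\osc_{i+jp}(k)>1/L$ implies $|z_i(T_j)-z_i(jp)|\ge1/L$. Sum \eqref{breg} along the times $0,T_0,p,T_1,\dots,k$. We get
$$L^2|z_i(k)|\ge L^2\sqrt k\int h^i\,dy+\frac1{2L^2}\sum_{j<m}\Big(\1\{\osc_{i+jp}(k)>1/L\}-\frac{|z_i(jp)|}{L^2-1}\Big),$$
where $h^i$ is predictable, bounded by $1$ and supported in $(i,i+k]$. Average over $i$ and multiply by $2L^2/m=2L^{-4}$. Then \eqref{si} and \eqref{c2} give
$$\av{\1\{\osc_i(k)>1/L\}}\le\frac kN+\frac C{L^2}\Big(\sqrt k\av{|D_i(k)|}+\sqrt kR_k\Big).$$
If $\hk$ is admissible, the bracket at $k=\hk$ is at most $3+\sum_k\sqrt kR_k$. This is $O_\PP(L)$ by \eqref{sums}.
\end{proof}

\subsection{The Gaussian approximation}

From now on $\mathbf{(E)}$ holds. Put $r=\lfloor n^{1/4}\rfloor$, $\Delta=r/n$ and $\cG_n=\cG\vee\sigma(W_{j\Delta}:j\Delta\le1)$. Let $y'_s$ be $Y^\Delta_{s/n}$ truncated to $[-B,B]$.

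\begin{lemma}\label{Lcoup}
On an extension of the probability space there are i.i.d.\ $\cN(0,2)$ variables $g_j$, independent of $\cG_n$, such that for $i+p\le n-r$,
$$\E\Big|\sum_{j=i+1}^{i+p}\big(n(\Delta_jW)^2-1-g_j\big)\Big|^2\le C(p/r+r).$$
\end{lemma}

\begin{proof}
Cut the indices into consecutive groups of size $r$. In each group, $\sum n(\Delta_jW)^2$ is the sum of a $\cG_n$-measurable $\chi^2_1$ variable and a $\chi^2_{r-1}$ variable. The latter variables are i.i.d.\ and independent of $\cG_n$.

We use a theorem of Rio \cite{Rio}: for sums of i.i.d.\ centered variables with a finite fourth moment, the quadratic Wasserstein distance to the centered normal law of the same variance is bounded uniformly in the number of terms. The quantile transform and a rescaling thus turn each centered $\chi^2_{r-1}$ variable into an $\cN(0,2r)$ variable at bounded $L^2$ distance. With independent randomization, split it into $r$ i.i.d.\ $\cN(0,2)$ variables.

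The errors over complete groups are independent and centered, so they contribute $Cp/r$. The two incomplete groups contribute $Cr$.
\end{proof}

For $k\in\cK$, $p=k/m$ and $|j|\le mL$, define
$$x_i=\sqrt k\,y_i',\qquad\theta_{ij}=\sqrt k\log\Big(\frac1p\int_0^pe^{y'_{i+jp+u}}du\Big),\qquad\zeta_{ij}=\frac{\sqrt k}p\sum_{l=1}^pg_{i+jp+l},\qquad\tU_i=\theta_i+\zeta_i .$$
Given $\cG_n$, $\tU_i$ is Gaussian with mean $\theta_i$ and covariance $2m\,\mathrm{Id}$. Two such vectors are conditionally independent at distance $(2L+1)k$. Hence, for $\cG_n$-measurable random functions $\Phi_i$ bounded by $4$,
\begin{equation}\label{var}
\operatorname{Var}\big(\av{\Phi_i(\tU_i)}\,\big|\,\cG_n\big)\le CLk/N,\qquad\text{and}\qquad\sum_{k\in\cK}Lk/N\le CL^2n^{-1/3}.
\end{equation}
The approximation error is
$$\eps_i(k)=|U_i-\tU_i|+|\sqrt k\,y_i-x_i|+\max_j|\theta_{ij}-\sqrt k\,\ell(i+jp,p)| .$$
By \eqref{e1}, \eqref{e2}, \eqref{qv}, Lemma~\ref{Lcoup} and $\mathbf{(E)}$,
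\begin{equation}\label{err}
\E\av{\eps_i(k)}\le Cd\Big(\frac m{\sqrt k}+\sqrt{\frac kN}+\sqrt m\Big(\frac kN\Big)^{1/4}+\sqrt{\frac mr}+m\sqrt{\frac rk}+\sqrt{\frac{kr}n}\Big)\le n^{-1/25}.
\end{equation}
Indeed, each term is at most $n^{-1/24}$ times a power of $L$. Since $|\cK|\le\log n$, it follows that $\av{\eps_i(\hk)}\to0$ in probability, and that $\eps_i(\hk)\le n^{-1/30}$ for most $i$.

\subsection{The learned law}

Let $G_k$ be the empirical law of $(\theta_i^\circ)_{i\in I}$. It is $\cG_n$-measurable. Let $\widetilde\pi_i=\pi_{G_k}(\cdot|\tU_i)$, with distribution function $\widetilde F_i$. Put
$$\gamma=\frac1{4d+5},\qquad\eta=8n^{-\gamma/30}.$$
Since $d\le2(\log\log n)^7$, we have $\sqrt\eta\,(2\log n)^{d+1}\to0$.

\begin{lemma}\label{Llearn}
At $k=\hk$, for most $i$,
$$\int|\pi_{\widehat G}(x|U_i)-\widetilde\pi_i(x)|\,dx\le6\sqrt\eta,\qquad|F_i(y_i)-\widetilde F_i(x_i)|\le7\sqrt\eta .$$
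\end{lemma}

\begin{proof}
\emph{Step 1: deconvolution.} The conditional mean of $\av{e^{\mathrm i\omega\cdot\tU_i^\circ}}$ is $\Gamma(\omega)\int e^{\mathrm i\omega\cdot z}G_k(dz)$. By \eqref{var} and \eqref{err}, $\E Q(G_k)\le CLk/N+Cd\,n^{-1/25}$. So, with probability tending to $1$, $Q(G_k)\le n^{-1/30}$ for all $k\in\cK$.

Let $\Psi$ be the difference of the characteristic functions of $\widehat G$ and $G_k$. On this event, $\int\Gamma^2|\Psi|^2d\mu\le6n^{-1/30}$. Since $|\Psi|\le2|\Psi|^{2\gamma}$, H\"older's inequality gives
$$\int|\Psi|\,d\mu\le2\Big(\int\Gamma^2|\Psi|^2d\mu\Big)^\gamma\Big(\int\Gamma^{-2\gamma/(1-\gamma)}d\mu\Big)^{1-\gamma}\le\eta .$$
Here we used that the last integral equals $\sqrt2\,(1-\frac1{2(d+1)})^{-(d-1)/2}\le2$. By Fourier inversion, the densities of $\widehat G*\cN(0,2m)^{\otimes d}$ and $G_k*\cN(0,2m)^{\otimes d}$ differ by at most $\eta$ everywhere. These densities and their gradients are bounded by $1$. Therefore
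\begin{equation}\label{lam}
\int|\Lambda_{\widehat G}(u,x)-\Lambda_{G_k}(u',x)|\,dx\le\eta+2|u-u'|\qquad\text{for all }u,u'.
\end{equation}

\emph{Step 2: the denominator.} The quantity $P_{G_k}(u)$ depends only on $u^\circ$. As a function of $u^\circ$, it is the average over $i$ of the conditional densities of $\tU_i^\circ$. Hence
$$\sum_{k\in\cK}\E\av{\1\{P_{G_k}(\tU_i)<\sqrt\eta,\ |\tU_i^\circ|_\infty\le\log n\}}\le|\cK|\sqrt\eta\,(2\log n)^d\to0 .$$
Next,
\begin{equation}\label{coord}
|\theta_{ij}-x_i|\le\eps_i(k)+\frac{C\sqrt k}p\int_0^p|y_{i+jp+u}-y_i|\,du .
\end{equation}
Sum the last term over $j$ and average over $i$. At $k=\hk$ the result is $O_\PP(dL^3)=o_\PP(\log n)$, by \eqref{c3}, \eqref{sums} and Lemma~\ref{Lwin}. Also, $\PP(|\zeta_i|_\infty>\frac14\log n)=o(1/\log n)$ for each $k$. Thus, at $k=\hk$, $|\tU_i^\circ|_\infty\le\log n$ for most $i$. Consequently $P_{G_k}(\tU_i)\ge\sqrt\eta$ for most $i$.

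\emph{Step 3.} For most $i$ we also have $\eps_i(\hk)\le\eta$. Normalizing in \eqref{lam} then gives the bound $2\cdot3\eta/\sqrt\eta$. The second claim follows because $\widetilde\pi_i\le\eta^{-1/2}$ and $|\sqrt k\,y_i-x_i|\le\eta$.
\end{proof}

For $u\in\R^{d+1}$ and $x\in\R$, we write $u-x$ for the vector $(u_j-x)_j$. Note the equivariance $\pi_G(x'-x\,|\,u-x)=\pi_G(x'|u)$.

\begin{proposition}\label{Pcal}
For each $k\in\cK$, let $\Phi_k:\R^{d+1}\to[0,4]$ be a $\cG_n$-measurable random Borel function. Then, at $k=\hk$,
$$\Big\langle\Phi_k(\tU_i-x_i)-\int\Phi_k(\tU_i-x)\,\widetilde\pi_i(x)\,dx\Big\rangle\xrightarrow{\ \PP\ }0 .$$
\end{proposition}

\begin{proof}
Put $\Phi_k^*(z)=\Phi_k(z)-\int\Phi_k(z-x)\pi_{G_k}(x|z)dx$. By equivariance, the summand is $\Phi_k^*(\tU_i-x_i)$. By \eqref{var}, we may replace its average by the conditional mean given $\cG_n$, simultaneously for all $k$.

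The conditional densities of $\tU_i-\theta_{i0}$ average to $z\mapsto\Lambda_{G_k}(z,0)$. On the line $\{z-x:x\in\R\}$, this density equals $\Lambda_{G_k}(z,x)$, which is proportional to $\pi_{G_k}(x|z)$. Integrating first along these lines, we obtain
$$\E\big[\av{\Phi_k^*(\tU_i-\theta_{i0})}\,\big|\,\cG_n\big]=0 .$$
The conditional laws of $\tU_i-\theta_{i0}$ and $\tU_i-x_i$ are Gaussian with covariance $2m\,\mathrm{Id}$, and their means are at distance $\sqrt{d+1}\,|\theta_{i0}-x_i|$. Their total variation distance is therefore at most $\sqrt L\,|\theta_{i0}-x_i|$. Moreover $|\theta_{i0}-x_i|\le\osc_i(k)+\eps_i(k)$. So the conditional mean of $\av{\Phi_k^*(\tU_i-x_i)}$ is bounded in absolute value by
$$C\av{1\wedge\sqrt L\,(\osc_i(k)+\eps_i(k))}.$$
At $k=\hk$ this tends to $0$ in probability, by Lemma~\ref{Losc} and \eqref{err}.
\end{proof}

\subsection{Proof of Theorems \ref{th1} and \ref{th2}, a synthesis}

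\begin{proof}[Proof of Theorem \ref{th1}]
Apply \eqref{c1} to $f(z)=(|z|-x/\sqrt k)_+$, for every $k\in\cK$ and each of the $L^2+1$ values of $x$. By \eqref{sums}, the sum of all the remainders has mean at most $CL^3n^{-1/3}$. So they are all below $L^4n^{-1/3}$ with probability at least $1-C/L$. On this event, if $x$ attains the minimum in $w=w(k,\alpha)$,
$$\av{\1\{|y_i-\hY(i-k,k)|>w\}}\le\frac{\av{(|D_i(k)|-x/\sqrt k)_+}+L^4n^{-1/3}}{w-x/\sqrt k}=\alpha .$$
For the width, take $x=0$ and use Lemma~\ref{Lwin}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
(i) Apply Proposition~\ref{Pcal} to
$$\Phi_k(z)=\chi_n(z^\circ)\,\1\Big\{\int_{-\infty}^0\pi_{G_k}(x|z)\,dx\le s\Big\}.$$
Then $\Phi_k(\tU_i-x)=\chi_n(\tU_i^\circ)\1\{\widetilde F_i(x)\le s\}$, whose integral against $\widetilde\pi_i$ is $s\chi_n(\tU_i^\circ)$. This proves \eqref{calib} with $\tU_i$ and $\widetilde F_i(x_i)$ in place of $U_i$ and $F_i(y_i)$. Use this at levels just above and just below $s$, together with Lemma~\ref{Llearn} and \eqref{err}, to obtain \eqref{calib}. The case $\chi_n=1$ gives the coverage.

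(ii) Put $\delta=n^{-1/(2+q)}$ and $\bar z=m^{-1}\sum_{0\le j<m}z_j$. The variables $\bar\zeta_i$ are $\cN(0,2)$ and independent at distance $k$. So, with probability tending to $1$, $\av{|\bar\zeta_i|}\le2$ for all $k$. By \eqref{coord}, at $k=\hk$,
$$k^{-1/2}\av{|\bar\theta_i+\bar\zeta_i-x_i|}\le O_\PP(k^{-1/2})+\frac Ck\int_0^k\av{|y_{i+u}-y_i|}\,du=O_\PP(\delta).$$
For $q>1$, the last equality follows from \eqref{c3}, \eqref{sums} and Lemma~\ref{Lwin}. For $q=1$, use Lemma~\ref{Lwin} and note that the integral term has mean at most $Ck/n$, whose sum over $\cK$ is at most $Cn^{-1/3}$.

Now take $\Phi_k(z)=1\wedge\big(|\bar z|/(K\sqrt k\,\delta)\big)$. If $|C_i(\alpha)|>2K\delta$, one of the two tails of mass $\alpha/2$ of $\Pi_i$ is at distance at least $K\delta$ from $(\bar\theta_i+\bar\zeta_i)/\sqrt k$. By Lemma~\ref{Llearn} and Proposition~\ref{Pcal},
$$\frac\alpha2\av{\1\{|C_i(\alpha)|>2K\delta\}}\le\av{\Phi_{\hk}(\tU_i-x_i)}+o_\PP(1)\le\frac{O_\PP(1)}K+o_\PP(1),$$
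where the $O_\PP(1)$ term does not depend on $K$. This proves (ii). All the bounds used depend on the model only through $B$ and $q$, which gives the uniformity.
\end{proof}

\subsection{Proof of Theorem \ref{th3}}\label{sec36}

We compare the risks of $\Pi_i$ and $\Pi_i^*$ with the best equivariant risk in a limit problem.

\medskip\noindent\emph{Step 1: reductions.} Changing the joint law of $(X,Y)$ by $\epsilon$ in total variation changes $\Pi_i^*$ by at most $2\epsilon$ in mean total variation. So we may modify the coefficients outside a compact set and delete the largest jumps of $Z$. We may thus assume that $b,\kappa,\mathsf a,\psi,\psi',\psi''$ and the jumps of $Z$ are bounded, and that $b,\kappa$ are Lipschitz on $\R$.

Then $\mathbf{(E)}$ holds with $\cG=\sigma(V_0,Z)$ and $Y^\Delta=Y$. Also $\mathbf{(H_\beta)}$ holds. Indeed, on an interval of length $t$, the compensated jumps coming from $|\Delta Z|\le t^{1/\beta}$ contribute $Ct^{1/\beta}$ in $L^2$, and the others contribute $Ct^{1/\beta}$ in $L^1$.

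Put $k_n=\delta_n^{-2}$ and $\lambda=(\psi'\kappa)(V_{t_0})$. Let $S$ be a two-sided centered stable process with $S_0=0$ and L\'evy density $c_\pm|z|^{-1-\beta}$, independent of $V_{t_0}$. The processes $s\mapsto\delta_n^{-1}Z_{sk_n/n}$ converge in law to $S$, since their characteristics do. On an interval of length $O(k_n/n)=o(\delta_n)$, the drift and the second-order terms in It\^o's formula for $Y$ are $o_\PP(\delta_n)$. So is the error made by freezing $(\psi'\kappa)(V)$ at the left endpoint. Hence, for any $i=i_n\in I$, jointly with $V_{t_0}$,
\begin{equation}\label{scal}
\big(\delta_n^{-1}(y_{i+sk_n}-y_i)\big)_s\Longrightarrow\lambda S .
\end{equation}

For two laws on $\R$, let $\rho$ be the $L^2(\cN(0,1))$ distance between their characteristic functions. We identify a point with its Dirac mass, and write $\rho_n$ for $\rho$ applied after division by $\delta_n$. The distance $\rho$ is translation invariant and bounded by $2$. By orthogonality,
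\begin{equation}\label{pyth}
\E\rho_n^2(\Pi_i,y_i)=\E\rho_n^2(\Pi_i^*,y_i)+\E\rho_n^2(\Pi_i,\Pi_i^*).
\end{equation}
The same identity holds with any function of the data in place of $\Pi_i$.

For $M$ a power of $2$, let $\cP_M$ be the partition of $[-M,M]$ into intervals of length $1/M$. For fixed $\lambda$, let
$$\Xi_P=\lambda M\int_PS_s\,ds+\cN(0,2M),\qquad P\in\cP_M,$$
with independent noises. A \emph{rule} $T$ maps vectors indexed by $\cP_M$ to laws on $\R$. It is \emph{equivariant} if adding $x$ to all coordinates translates its value by $x$. Let $\cR_M(\lambda)$ be the infimum of $\E\rho^2(T(\Xi),0)$ over equivariant rules.

Condition on the differences of the coordinates of $\Xi$. This shows that the infimum is attained by the rule $T_{M,\lambda}$ whose density at $x$, given $z$, is proportional to the density of $\Xi$ at $z-x$. By Scheff\'e's lemma, this rule is continuous in $(\lambda,z)$. The partitions are nested, so $\cR_M(\lambda)$ decreases to a limit $\cR(\lambda)$.

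\medskip\noindent\emph{Step 2: upper bound.} We claim that
\begin{equation}\label{up}
\limsup_n\E\av{\rho_n^2(\Pi_i,y_i)}\le\E\cR(\lambda).
\end{equation}
By Lemma~\ref{Lwin}, $k_n/\hk=O_\PP(1)$. If $\hk\ge k_n$ is admissible, then \eqref{c3} and \eqref{sums} give
$$\delta_n^{-1}\av{|y_{i+k_n}-y_i|}\le C(k_n/\hk)^{1/2}+o_\PP(1).$$
The left side is bounded away from $0$ in probability, by \eqref{scal} and because $\lambda S_1\ne0$ a.s. So $\hk/k_n=O_\PP(1)$. We may therefore restrict attention to the boundedly many $k\in\cK$ for which $k/k_n$ lies in a fixed compact subset of $(0,\infty)$.

For such $k$, put $c=\sqrt{k_n/k}$. Let $(A_kz)_P$ be $c$ times the mean of those $z_j$ for which $jp/k_n\in P$. This is well defined for large $n$, since $p/k_n\to0$ and $Lk/k_n\to\infty$. Let $\pi^c(z)$ be the image of $\pi_{G_k}(\cdot|z)$ under $x\mapsto cx$, and put
$$\Phi_k(z)=\rho^2(\pi^c(z),0),\qquad\Phi_k'(z)=\rho^2(T_{M,\lambda}(A_kz),0).$$
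Both functions are $\cG_n$-measurable. By equivariance and orthogonality,
$$\int\Phi_k(\tU_i-x)\widetilde\pi_i(x)\,dx\le\int\Phi'_k(\tU_i-x)\widetilde\pi_i(x)\,dx .$$
Apply Proposition~\ref{Pcal} to both functions and use Lemma~\ref{Llearn}. We get
$$\av{\rho_n^2(\Pi_i,y_i)}\le\av{\Phi'_{\hk}(\tU_i-x_i)}+o_\PP(1).$$
Let $i=i_n\in I$. By \eqref{e3} and \eqref{scal}, for each of our values of $k$, the vector $A_k(\tU_i-x_i)$ differs by $o_\PP(1)$ from
$$\Big(M\int_P\delta_n^{-1}(y_{i+sk_n}-y_i)\,ds+M\delta_n\sum_{l:\,(l-i)/k_n\in P}g_l\Big)_{P\in\cP_M}.$$
This vector does not depend on $k$. It converges in law to $\Xi$, jointly with $\lambda$. Thus the left side of \eqref{up} is at most $\E\cR_M(\lambda)$. Let $M\to\infty$.

\medskip\noindent\emph{Step 3: lower bound.} We claim that, for every sequence $i=i_n\in I$,
\begin{equation}\label{low}
\liminf_n\E\rho_n^2(\Pi_i^*,y_i)\ge\E\cR(\lambda).
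\end{equation}
The expectation on the left is the Bayes risk for the loss $\rho_n^2$. The idea is that one large jump on each side of $i$ erases all outside information about the level of $Y$.

Use the time scale $s\leftrightarrow(i+sk_n)/n$, and fix a large $K$. Mark each jump of $Z$ with size in $[K\delta_n,2K\delta_n]$ independently with probability $1/K$. The marked jumps are independent of the rest of $Z$. Let $\tau_1<0<\tau_2$ be the marked times next to $0$, and $\delta_nJ_1,\delta_nJ_2$ the corresponding sizes. In the limit, $-\tau_1$ and $\tau_2$ are independent exponential variables of rate $\nu_K/K$, where $\nu_K=c_+\int_K^{2K}z^{-1-\beta}dz$. The laws of $J_1,J_2$ converge in total variation to the law with density proportional to $z^{-1-\beta}$ on $[K,2K]$. Translating this law by $x$ changes it by at most $C|x|/K$ in total variation.

Reveal $\tau_1$, $\tau_2$ and the path of $V$ outside $[\tau_1,\tau_2)$. This can only decrease the Bayes risk. Let $v_1$ be the value of $V$ just before $\tau_1$. The two returns which straddle $\tau_1$ and $\tau_2$ can be discarded. Indeed, given $V$ and the marks, their law is within $o_\PP(1)$ of $\cN(0,e^{\psi(v_1)}/n)^{\otimes2}$ in total variation.

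By the Markov property, given $(\tau_1,\tau_2,v_1)$, only the inner returns and the value of $Y$ at $\tau_2$ remain informative. By Skorokhod's representation and Fatou's lemma, we may treat $(\tau_1,\tau_2,v_1)$ as a convergent deterministic sequence. Then $\vartheta=\delta_n^{-1}(Y-\psi(v_1))$ converges in law on $[\tau_1,\tau_2)$ to $\lambda(J_1+S'-S'_{\tau_1})$, where $S'$ is $S$ without its marked jumps. The target is $\vartheta_0$. Given the inner path, the law of $\vartheta_{\tau_2}$ is within $o_\PP(1)$ of that of $\vartheta_{\tau_2-}+\lambda J_2$ in total variation, because $\psi$ is $C^2$.

Take $M>\max|\tau_j|$, and let $\cP'$ consist of the intervals of $\cP_M$ inside $(\tau_1,\tau_2)$. Let $\bar\vartheta$ equal the mean of $\vartheta$ on each $P\in\cP'$, and $0$ elsewhere. Given $V$, the inner returns are independent Gaussian variables. Replace them by centered ones with variances $n^{-1}\exp(\psi(v_1)+\delta_n\bar\vartheta)$. As $k_n\delta_n^2=1$, the Kullback--Leibler divergence is at most $C\int_{\tau_1}^{\tau_2}(\vartheta-\bar\vartheta)^2ds+o_\PP(1)$. It vanishes in probability as $n\to\infty$ and then $M\to\infty$.

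After this replacement, the sums of squared returns over the intervals $P\in\cP'$ are sufficient. Their normalized logarithms equal $\bar\vartheta$ plus independent log-gamma noises, which converge in total variation to $\cN(0,2M)$. We now have a finite-dimensional location model whose prior converges weakly. Translation is continuous in $L^1$, and the loss is bounded and Lipschitz in the target. Coupling the priors therefore shows that the Bayes risk converges to that of estimating
$$x=\lambda(J_1-S'_{\tau_1})\qquad\text{from}\qquad(x+\Xi'_P)_{P\in\cP'}\quad\text{and}\quad x+\lambda S'_{\tau_2}+\lambda J_2 ,$$
where $\Xi'$ is built from $S'$.

We make two more changes. Their cost in total variation, averaged over $\tau_1,\tau_2$, tends to $0$ as $K\to\infty$, uniformly in $M$.

First, replace $S'$ by $S$. On $[\tau_1,\tau_2]$ their laws differ only through the Poisson number of jumps with size in $[K,2K]$. Its mean is $(1-1/K)\varpi$ instead of $\varpi=\nu_K(\tau_2-\tau_1)$. The cost is at most $\sqrt\varpi/K$, and $\E\varpi=2K$.

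Second, we may suppose that $\tau_2-\tau_1\ge3$. Let $\Xi^{(1)}$ and $\Xi^{(2)}$ be the means of $\Xi_P$ over the first $M$ and the last $M$ intervals of $\cP'$. The variables $\Xi^{(j)}-\lambda S_{\tau_j}$ are independent of $(J_1,J_2)$, and tight uniformly in $K,M,\tau_1,\tau_2$. So we may subtract the first from $\lambda J_1$ and add the second to $\lambda J_2$.

The target is now $x=\lambda J_1-\Xi^{(1)}$. The observations are $(x+\Xi_P)_{P\in\cP'}$ and $x+\Xi^{(2)}+\lambda J_2$. They are equivalent to $J_1$, $J_2$ and the differences of the $\Xi_P$, $P\in\cP'$. Since $(J_1,J_2)$ is independent of $\Xi$, the Bayes risk is that of predicting $-\Xi^{(1)}$ from these differences. This is the risk of an equivariant rule, so it is at least $\cR_M(\lambda)\ge\cR(\lambda)$. Letting $M\to\infty$ and then $K\to\infty$ proves \eqref{low}.

\medskip\noindent\emph{Step 4: conclusion.} By \eqref{pyth}, \eqref{up} and \eqref{low}, $\E\av{\rho_n^2(\Pi_i,\Pi_i^*)}\to0$. A draw from $\Pi_i^*$ has the same joint law with the data as $y_i$. Hence
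$$\E\,\Pi_i^*\{x:|x-y_i|>2K\delta_n\}\le2\PP\big(|\hY(i,\lfloor k_n\rfloor)-y_i|>K\delta_n\big)\le C/K .$$
So the laws $\Pi_i^*$, centered at $y_i$ and divided by $\delta_n$, are tight in probability. If one of two sequences of laws is tight and their $\rho$-distance tends to $0$, then so does their bounded Lipschitz distance, by L\'evy's theorem along subsequences. This proves the first assertion.

For the second, it suffices by \eqref{pyth} and \eqref{low} to show that $\cR(\lambda)>0$. The loss of an equivariant rule is unchanged if $S$ is replaced by $S-S_{-1}$ and the target by $\lambda(S_0-S_{-1})$. Reveal $S-S_{-1}$ outside $(-1,1)$. On $[-1,1]$, reveal the continuous observation of $\lambda(S-S_{-1})$ in white noise of intensity $2$. The resulting Bayes risk is at most $\cR_M(\lambda)$ and does not depend on $M$. It is positive, because the likelihood is positive and $S_0-S_{-1}$ has a density given $S_1-S_{-1}$. \qed

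\section{Asymptotic confidence interval at a fixed time}\label{sec4}

Fix $t\in(0,1)$, and put $i_0=\lfloor nt\rfloor$ and $N=\lceil n/L\rceil$. Choose the block $I$ at random, independently of the data, so that $i_0$ occupies a uniform position in it.

We call the model \emph{homogeneous at $t$} if there is a process $V$ with two properties. For some $u_0>0$, the conditional law of $(Y_{s+u},X_{s+u}-X_s)_{0\le u\le u_0}$ given $V_s$ does not depend on $s$ near $t$. And the law of $V_s$ is continuous in total variation at $s=t$. Every stationary model is homogeneous, with $V$ constant. So is every time-homogeneous Markov volatility model whose marginal density is continuous in time.

\begin{corollary}
Let the model be homogeneous at $t$ and satisfy $\mathbf{(H)}$ and $\mathbf{(E)}$ locally. Then
$$\PP\big(Y_{i_0/n}\in C_{i_0}(\alpha)\big)\longrightarrow1-\alpha .$$
If $\mathbf{(H_q)}$ and $\mathbf{(E)}$ hold locally, then $|C_{i_0}(\alpha)|=O_\PP(n^{-1/(2+q)})$.
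\end{corollary}

\begin{proof}
The procedure commutes with shifts of the index, and it uses only returns within time $o(1)$ of $t$. Suppose that $I$ starts at $i_0-j$. By homogeneity, the probability of coverage at $i_0$ is within $o(1)$ of the probability of coverage at $i_0+j$ for the block starting at $i_0$. This holds uniformly in $0\le j<N$. Average over $j$ and apply Theorem~\ref{th2}(i). The length is treated in the same way, with Theorem~\ref{th2}(ii).
\end{proof}

Unlike Theorem~\ref{th2}, a fixed-time statement cannot be uniform over the whole class. The argument is that of Low \cite{Low}.

\begin{proposition}
Let $\alpha<1/2$. Suppose that intervals $\mathcal C_n$ satisfy $\PP(Y_t\in\mathcal C_n)\ge1-\alpha-o(1)$, uniformly over the models satisfying $\mathbf{(H_2)}$ and $\mathbf{(E)}$ with a given $B$. Then there is $c>0$ such that $\liminf_n\PP(|\mathcal C_n|\ge cn^{-1/4})>0$ when $X=W$.
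\end{proposition}

\begin{proof}
Take $a=0$, and compare $Y=0$ with $Y_s=cn^{-1/4}(1-\sqrt n\,|s-t|)_+$. The derivative of this function has $L^2$ norm $\sqrt2\,c$. So both models belong to the class when $c$ is small. The Kullback--Leibler divergence between the two laws of the returns is at most $Cc^2$. Hence, when $X=W$, $\mathcal C_n$ contains both $0$ and $cn^{-1/4}$ with probability at least $1-2\alpha-Cc-o(1)$.
\end{proof}

\section{Appendix}

\noindent\textbf{Proof of Lemma \ref{Lexp}:} We drop the arguments $(i,p)$. Write $\frac np\sum(\Delta_jX)^2=e^\ell+\bar\xi+\varrho$, where $\varrho$ collects the terms containing the drift. By the Burkholder--Davis--Gundy (BDG) inequality, $\|\bar\xi\|_4\le Cp^{-1/2}$ and $\|\varrho\|_4\le Cn^{-1/2}$.

On $\{|\bar\xi+\varrho|\le e^{-B}/2\}$, Taylor's formula gives $|\hY-\ell-e^{-\ell}\bar\xi|\le C(\bar\xi^2+|\varrho|+\varrho^2)$. The complement has probability at most $Cp^{-2}$, and $|\hY|\le\log n+e^\ell+|\bar\xi+\varrho|$. So the complement contributes at most $C/p$. Finally, $|e^{-\ell}-e^{-y_i}|\le C\sqrt v$, and \eqref{e1} follows from the Cauchy--Schwarz inequality.

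For \eqref{e2}, put $\sigma_*=\sigma_{i/n}$ and let all integrals run over $((j-1)/n,j/n]$. The martingale difference $\xi_j-\sigma_*^2(n(\Delta_jW)^2-1)$ is the conditionally centered version of
$$n\int(\sigma-\sigma_*)\,dW\int(\sigma+\sigma_*)\,dW .$$
By the Cauchy--Schwarz and BDG inequalities, its second moment is at most
$$C\Big(n\int\E(\sigma_s-\sigma_*)^4ds\Big)^{1/2}\le C\Big(n\int\E(Y_s-y_i)^2ds\Big)^{1/2}.$$
Sum over $j$ and use Jensen's inequality.

For \eqref{e3}, put $z_u=y_{i+u}-y_i$. Then $\ell-y_i$ lies between the mean of $z_u$ and the mean of $e^{z_u}-1$ over $[0,p]$, and $|z_u|\le2B$. \qed

\medskip\noindent\textbf{Proof of facts (a)--(c):}
(a) The process $Y$ is a semimartingale. By \cite[Chapter IV]{Pro}, every semimartingale is prelocally in $\mathcal H^2$. So there are stopping times $T$, with $\PP(T\le1)$ arbitrarily small, such that $Y$ stopped just before $T$ has the decomposition required in $\mathbf{(H)}$. Decreasing $T$, and setting the processes to $0$ on $\{T=0\}$, we also make $a$ and $Y$ bounded.

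If $(a,\sigma)$ is independent of $W$, do this in the filtration of $(a,\sigma)$, in which $Y$ is a semimartingale by Stricker's theorem. Then add the filtration of $W$. Condition $\mathbf{(E)}$ holds with $Y^\Delta=Y$.

(b) After localization and It\^o's formula, $Y$ has bounded drift and a bounded Brownian coefficient, which vanishes if $q<2$. Also $\E\sum_{s<u\le t}|\Delta Y_u|^q\le C(t-s)$. By the BDG inequality, the compensated jump part of $\int_s^th\,dY$ has $L^1$ norm at most
$$C\,\E\Big(\sum|\Delta Y_u|^2\Big)^{1/2}\le C\Big(\E\sum|\Delta Y_u|^q\Big)^{1/q}\le C(t-s)^{1/q}.$$
The other parts satisfy the same bound.

(c) After localization, the coefficients are bounded and Lipschitz, the jumps are bounded, and $Y$ is a bounded function of the solution with two bounded derivatives. So $\mathbf{(H_2)}$ holds as in (b). Let $\cG$ be generated by the initial value and the L\'evy process. The Euler scheme of step $\Delta$, held constant between grid points, uses $W$ only through the $W_{j\Delta}$. By Gronwall's lemma, its $L^2$ error at each time is at most $C\sqrt\Delta$. This gives $\mathbf{(E)}$. \qed

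\end{document}
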